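# A Short Convergence Proof for Truly Block Riemannian Eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Gao (2018) established global convergence rates for three first-order Riemannian solvers that compute the top $k$ eigenvectors of a symmetric matrix: a deterministic one, a stochastic one, and one with variance reduction. Their results allow the $k$-th eigenvalue gap to vanish. We give a short, self-contained proof of all three theorems. We replace their potential $\Psi$ by the odds $\Psi/(1-\Psi)$, measured to the nearest optimal solution. A single inequality for this quantity gives both the rates and the probability that the iterates stay away from non-optimal critical points forever. The proof uses no concentration inequality and no union bound over epochs, and zero gaps are dealt with in one lemma of linear algebra. All constants are explicit, and the additional failure probability in the original stochastic theorems disappears.

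## 1 INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric. Its leading $k$-dimensional eigenspaces are spanned by the solutions of

$$\max_{X\in\mathbb R^{n\times k}:\,X^\top X=I}\ \tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

A solver is *truly block* if it updates all $k$ columns together, without deflation. Xu and Gao (2018, Theorems 4.1–4.3) showed that three such solvers reach accuracy $\epsilon$ from a random start in $O(\log\frac1\epsilon)$ or $O(\frac1\epsilon)$ steps. The rates are governed by a generalized gap $\Delta_g$, which is positive even when the $k$-th eigenvalue is repeated.

Their potential is $\Psi=1-\prod_j\cos^2\theta_j$, where the $\theta_j$ are the principal angles to a leading eigenspace. To first order, a step of size $\alpha$ decreases it on average by at least $2\alpha\Delta_g\Psi(1-\Psi)$. This decrease vanishes as $\Psi\to1$, so their proof needs a separate high-probability estimate to keep $\Psi$ away from $1$. When the $k$-th gap is zero, it also follows two eigenspaces, one of dimension below $k$ and one above.

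A decrease proportional to $\Psi(1-\Psi)$ is logistic, and the logistic equation becomes linear in the odds $\Phi=\Psi/(1-\Psi)$. This suggests the proof given here, which has three simplifications.

- We compare each iterate with its nearest optimal solution. Only one square $k\times k$ determinant has to be expanded, whatever the multiplicities.
- The odds contract at the same first-order rate everywhere, and they are large exactly where the expansion is unreliable. Summing the contraction inequality therefore bounds the probability of ever entering that region.
- The gradient and the variance-reduced noise are both bounded by one Lipschitz estimate.

Section 2 discusses earlier work and Section 3 defines the solvers. Section 4 states and proves the theorems, and Section 5 discusses them. The five supporting lemmas are proved in full in the appendix.

## 2 RELATED WORK

The closest work is Xu and Gao (2018), which is the only earlier treatment of all three theorems that we know. From it we take $\Psi$, the generalized gap, and the device of covering three solvers by one recurrence with a noise parameter $\beta_t$. Table 1 compares the two arguments.

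**Table 1: Ingredients of the two proofs**

| | Xu and Gao (2018) | This paper |
|---|---|---|
| Reference subspaces | dimension below, equal to, or above $k$ | dimension $k$ |
| First-order term | two forms, using a rectangular SVD | suboptimality in (1) |
| Staying away from $\Psi=1$ | separate tail bound, finite horizon | sum of the rate inequality |
| Several epochs | union bound | the same sum |
| Failure probability, Solvers 2–3 | $p(\gamma)+\iota$ | $p(\gamma)$ |

Several later papers analyze deterministic block methods. Xu and Li (2020) obtain a linear rate regardless of the $k$-th gap for a Riemannian generalized eigensolver, using several categories of spectra. To our recollection, that line of work also measures a determinant potential against the whole solution set, and we do not claim this idea. Alimisis and Vandereycken (2022) analyze steepest descent along geodesics through a weak form of convexity. Wang, Hu and Wai (2026) analyze an incremental aggregated method under a positive gap. These papers do not treat the two stochastic solvers below.

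Among stochastic methods, determinants serve as measures of progress in De Sa et al. (2015), together with optional stopping, and in Zhang and Balzano (2016). Allen-Zhu and Li (2017) prove global rates for the block Oja iteration. Pham et al. (2026) reduce that iteration to the vector case by the Plücker embedding. In their language, $\Phi$ is the squared tangent of the angle between two Plücker vectors, so it is a block version of the classical error measure for the power method (Golub and Van Loan, 1996). Oja's iteration is linear up to normalization, whereas the solvers below are not.

The remaining tools are standard. Stopping a Lyapunov function when it leaves a sublevel set is classical (Kushner, 1967). Balsubramani et al. (2013) use nested good events and a $1/t$ recursion for $k=1$. Bounding variance by the distance to a snapshot comes from Johnson and Zhang (2013), and aligning the snapshot by a rotation comes from Shamir (2016). The product of beta variables in Lemma 4.7 is a form of the distribution of Wilks' statistic (Muirhead, 1982).

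## 3 PRELIMINARIES

### 3.1 Riemannian Optimization

The feasible set of (1) is the Stiefel manifold $\mathrm{St}(n,k)$; see Absil et al. (2008). Its tangent space at $X$ is $\{Z:X^\top Z+Z^\top X=0\}$, and $P_X$ denotes the orthogonal projector onto that space. A tangent step $Z$ is returned to the manifold by the polar retraction

$$R(X,Z)=(X+Z)(I+Z^\top Z)^{-1/2}.$$

For an $n\times n$ matrix $S$, put

$$g_S(X)=(I-XX^\top)SX.$$

This is a tangent vector at $X$, it is linear in $S$, and $g_S(XQ)=g_S(X)Q$ for orthogonal $Q$. The Riemannian gradient of (1) is $g_A(X)$.

### 3.2 First-Order Riemannian Solvers

Write $A=\frac1L\sum_{i=1}^L\tilde A_i$, with $L=1$ allowed. Let $A_1,A_2,\dots$ be independent uniform draws from the $\tilde A_i$. Each solver starts from an independent, uniformly distributed $X_0\in\mathrm{St}(n,k)$ and sets

$$X_{t+1}=R(X_t,\alpha_{t+1}G_t).$$

**Solver 1: deterministic.** $G_t=g_A(X_t)$.

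**Solver 2: vanilla stochastic.** $G_t=g_{A_{t+1}}(X_t)$.

**Solver 3: variance reduction** (Xu et al., 2017). Steps are grouped into epochs of length $m$. For $sm\le t<(s+1)m$, the snapshot is $\tilde X=X_{sm}$ and

$$G_t=g_{A_{t+1}}(X_t)-P_{X_t}\big(g_{A_{t+1}-A}(\tilde X)B_t\big).$$

Here $B_t=Q_2Q_1^\top$ for a singular value decomposition $X_t^\top\tilde X=Q_1\Lambda Q_2^\top$. Thus $B_t$ minimizes $\|X_t-\tilde XB\|_F$ over orthogonal $B$. With $S=A_{t+1}-A$, the direction can be rewritten as

$$G_t=g_A(X_t)+P_{X_t}\big(g_S(X_t)-g_S(\tilde XB_t)\big).\tag{2}$$

Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $X_0,A_1,\dots,A_t$. For all three solvers, $\mathbb E_tG_t=g_A(X_t)$.

## 4 Theoretical Analysis

### 4.1 Notions and Notations

Assume that $A$ is not a multiple of $I$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_n$. Put $V_l=(v_1,\dots,v_l)$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Up to the choice of basis, the solutions of (1) form the compact set

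$$\mathcal V=\{V\in\mathrm{St}(n,k):AV=V\Sigma\}.$$

Put $\Delta_l=\lambda_l-\lambda_{l+1}$ and $\Delta_0=\Delta_n=\infty$. Let $k_{\min}+1,\dots,k_{\max}$ be the indices of the eigenvalues equal to $\lambda_k$. The generalized gap is

$$\Delta_g=\begin{cases}\Delta_k,&\Delta_k>0,\\ \min\{\Delta_{k_{\min}},\Delta_{k_{\max}}\},&\Delta_k=0.\end{cases}$$

For $X\in\mathrm{St}(n,k)$ and $Y\in\mathrm{St}(n,l)$, the singular values of $Y^\top X$ are the cosines of the principal angles $\theta_j$. Define

$$\Psi(X,Y)=1-\prod_j\cos^2\theta_j,\qquad \Theta(X,Y)=\sum_j\sin^2\theta_j=\min\{k,l\}-\|Y^\top X\|_F^2,$$

so that $0\le\Psi(X,Y)\le\Theta(X,Y)$. We work with

$$D(X)=\max_{V\in\mathcal V}\det(V^\top X)^2,\qquad \Psi(X)=1-D(X),\qquad \Phi(X)=\frac{\Psi(X)}{D(X)}=\frac1{D(X)}-1 .$$

Thus $\Psi(X)\le\Phi(X)$, and $\Psi(X)<\epsilon$ says exactly that $\Psi(X,V)<\epsilon$ for some $V\in\mathcal V$.

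For $\gamma\in(0,1)$ and $l<\frac{n+1}2$, put $\varphi=\arccos\gamma^{1/(2l)}$ and

$$p_l(\gamma)=1-\frac{\Gamma(\frac{l+1}2)\Gamma(\frac{n-l+1}2)}{\Gamma(\frac12)\Gamma(\frac{n+1}2)}(\sin\varphi)^{l(n-l)}\,{}_2F_1\!\Big(\frac{n-l}2,\frac12;\frac{n+1}2;\sin^2\!\varphi\;I_l\Big),$$

where ${}_2F_1$ is the hypergeometric function of a matrix argument. Absil, Edelman and Koev (2006) proved that $1-p_l(\gamma)$ is the probability that the largest principal angle between a fixed and a uniformly random $l$-dimensional subspace is less than $\varphi$. We use their result only to read this formula as a probability.

Xu and Gao assume $k_{\max}\ll\frac{n+1}2$ and set $p=p_k$ or $p=p_{k_{\max}}$ according to the spectrum. To cover every case, we assume $n\ge3$ and let $p=p_l$ for any fixed $l$ with $k\le l<\frac{n+1}2$. Finally, put

$$M=\max_i\|\tilde A_i\|_2,\qquad K=2\cdot10^5k^2M^2 .$$

### 4.2 Main Results

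Fix $\gamma\in(0,1)$. For diminishing steps $\alpha_t=\vartheta/(t+\tau)$, write $\nu=2\gamma\Delta_g\vartheta$. In the step counts we take $\epsilon\le\frac12$.

**Theorem 4.1.** *With probability at least $1-p(\gamma)$, Solver 1 satisfies the following for all $T$.*

*(i) If $\alpha_t=\alpha$ with $0<\alpha\le\gamma\Delta_g/K$, then $\Psi(X_T)\le\frac4\gamma e^{-\alpha\Delta_gT}$. For $\alpha$ of order $\gamma\Delta_g/K$, accuracy $\epsilon$ takes $O\big(\frac K{\gamma^2\Delta_g^2}\log\frac1\epsilon\big)$ steps.*

*(ii) If $\alpha_t=\frac\vartheta{t+\tau}$ with $\nu>1$ and $\vartheta\le\tau\gamma(1-\gamma)\Delta_g/K$, then $\Psi(X_T)\le\frac4\gamma\big(\frac\tau{T+\tau}\big)^\nu$. Accuracy $\epsilon$ takes $O(\frac1\epsilon)$ steps.*

**Theorem 4.2.** *Run Solver 2 with $\alpha_t=\frac\vartheta{t+\tau}$, where $\nu>1$ and $K\vartheta^2\le(1-\gamma)\tau$. There is an event $\Omega$ of probability at least $1-p(\gamma)$ such that, for all $T$,*

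$$\mathbb E[\Psi(X_T)\mid\Omega]\le\frac8\gamma\Big(\frac\tau{T+\tau}\Big)^\nu+\frac{K\vartheta^2}{16(\nu-1)(T+\tau)} .$$

*Expected accuracy $\epsilon$ therefore takes $O(\frac1\epsilon)$ steps.*

**Theorem 4.3.** *(i) Let $\Delta_k>0$. Run Solver 3 with a constant step $\alpha$, where*

$$0<\alpha\le\min\Big\{\frac1{\sqrt{Km}},\frac{\gamma\Delta_k}K\Big\},\qquad m\ge\frac1{3\alpha\gamma\Delta_k}.$$

*There is an event $\Omega$ of probability at least $1-p(\gamma)$ such that, for all $s$,*

$$\mathbb E[\Psi(X_{sm})\mid\Omega]\le14\,(3/4)^s .$$

*For $\alpha$ of order $\gamma\Delta_k/K$, expected accuracy $\epsilon$ takes $O\big(\frac K{\gamma^2\Delta_k^2}\log\frac1\epsilon\big)$ steps.*

*(ii) For every $\Delta_k\ge0$ and every $m\ge1$, Theorem 4.2 also holds for Solver 3.*

**Remark 1 (recovering the original statements).** Xu and Gao express their step conditions through unspecified constants $\rho,\eta,\xi$. For the stochastic solvers, their proof chooses $\rho$ so that

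$$\rho^2\sqrt{2T\log(1/\iota)}+\rho^2T+\Psi(X_0,V_l)<1-\gamma .$$

Here $\iota$ is their additional failure probability, and $T$ is the number of steps, or the epoch length in the constant-step case. Their $\rho$ thus depends on the run and is below $\sqrt{(1-\gamma)/T}$. Their theorems follow from ours, with $\iota=0$, by the following choices.

- For Solver 1 they require $\alpha<\min\{\rho,\gamma\Delta_k/\eta\}$, or $\nu>1$ and $\vartheta<\tau\min\{\rho,\gamma(1-\gamma)\Delta_g/\eta\}$. Take $\eta=K$ and any $\rho$.
- For Solvers 2 and 3 with diminishing steps they require $\nu>1$ and $\vartheta<\tau\rho$. Take $\rho=(1-\gamma)/(K\vartheta)$, which serves all $T$ at once. For a value independent of $\vartheta$, take $\rho=\sqrt{(1-\gamma)/(KT)}$. This is at most the first value when $T\ge K\vartheta^2/(1-\gamma)$, and for smaller $T$ the bound $\Psi\le K\vartheta^2/((1-\gamma)T)$ is trivial. Numbering the epochs from $1$, as they do, only replaces $\tau$ by $\tau+m$.
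- For Solver 3 with a constant step they require $\alpha<\min\{\rho,\gamma\Delta_k/\xi\}$ and $m\ge\frac{\log2}{2\alpha(\gamma\Delta_k-\alpha\eta)}$. Take $\xi=K$, $\eta=K/2$ and $\rho=(Km)^{-1/2}$, and note that $\frac{\log2}2>\frac13$. For their shortest admissible epoch, $m\le1/(\alpha\gamma\Delta_k)$, so the condition involving $\rho$ is automatic.

**Remark 2 (zero gaps).** When $\Delta_k=0$, Xu and Gao measure the error by $\Psi(X,V_a)$ and $\Psi(X,V_b)$, where $a=k_{\min}$ and $b=k_{\max}$. Both are at most $\Psi(X)$. Indeed, every $V\in\mathcal V$ satisfies $\operatorname{span}V_a\subseteq\operatorname{span}V\subseteq\operatorname{span}V_b$. Hence $X^\top V_bV_b^\top X\succeq X^\top VV^\top X$, and $V_a^\top XX^\top V_a$ is a compression of $V^\top XX^\top V\preceq I$. By monotonicity and interlacing, both determinants are at least $\det(V^\top X)^2$.

### 4.3 Proofs

The first two lemmas bound the first-order and second-order effects of a step.

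**Lemma 4.4.** *For every $X\in\mathrm{St}(n,k)$, we have $\operatorname{tr}\Sigma-\operatorname{tr}(X^\top AX)\ge\Delta_g\Psi(X)$.*

**Lemma 4.5.** *All three solvers satisfy*

$$\|G_t\|_F^2\le450kM^2\max\{\Psi(X_t),\beta_t\}$$

*with $\beta_t=1$. One may instead take $\beta_t=0$ for Solver 1, and $\beta_t=\Psi(\tilde X)$ for Solver 3 when $\Delta_k>0$.*

From now on, suppose that for some $\mu>0$ the steps satisfy

$$0<\alpha_t\le\gamma(2\Delta_g-\mu)/K.\tag{3}$$

The constant steps in the theorems satisfy (3) with $\mu=\Delta_g$. The diminishing steps satisfy it with $\mu=2\gamma\Delta_g$. For Theorem 4.2 this is because $\nu>1$ gives

$$\frac\vartheta\tau\le\frac{1-\gamma}{K\vartheta}<\frac{2\gamma(1-\gamma)\Delta_g}K.$$

Since $\Delta_g\le2M$, condition (3) implies

$$\mu\alpha_t+K\alpha_t^2/\gamma\le2\alpha_t\Delta_g\le16M^2/K<1.\tag{4}$$

The next lemma is the central inequality.

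**Lemma 4.6.** *If $D(X_t)\ge\gamma/16$, then*

$$\mathbb E_t\Phi(X_{t+1})\le(1-\mu\alpha_{t+1})\Phi(X_t)+\tfrac K{32}\alpha_{t+1}^2\beta_t .$$

The random start enters through one estimate.

**Lemma 4.7.** $\ \mathbb E\min\big\{1,\frac\gamma{4D(X_0)}\big\}\le p(\gamma)$.

Call $X_0$ *good* if $D(X_0)\ge\gamma/4$. Let $\Omega_t$ be the event that $X_0$ is good and $D(X_j)\ge\gamma/16$ for all $j\le t$, and let $\Omega=\bigcap_t\Omega_t$. For a good $X_0$, put

$$u_t=\mathbb E_0[\Phi(X_t)1_{\Omega_t}],\qquad r_t=\tfrac K{32}\alpha_{t+1}^2\,\mathbb E_0[\beta_t1_{\Omega_t}].$$

Note that $u_0\le4/\gamma$.

**Lemma 4.8.** *For every good $X_0$,*

$$u_{t+1}\le(1-\mu\alpha_{t+1})u_t+r_t.\tag{5}$$

*If $\sum_tr_t\le1$ for every good $X_0$, then $\mathbb P(\Omega)\ge1-p(\gamma)$ and $\mathbb E[\Psi(X_t)\mid\Omega]\le2\sup_{X_0\text{ good}}u_t$.*

It remains to solve three scalar recursions.

#### Proof of Theorem 4.1

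By Lemma 4.7, $X_0$ is good with probability at least $1-p(\gamma)$. Suppose it is good, and take $\beta_t=0$. By Lemma 4.6 and induction, $\Phi(X_t)$ never increases, so the lemma applies at every step. Hence

$$\Psi(X_T)\le\Phi(X_T)\le\frac4\gamma\prod_{t=1}^T(1-\mu\alpha_t).$$

Part (i) follows with $\mu=\Delta_g$, using $\log\frac4{\gamma\epsilon}=O(\frac1\gamma\log\frac1\epsilon)$ for the step count. In part (ii), $\mu\alpha_t=\nu/(t+\tau)<1$, and Bernoulli's inequality gives

$$\prod_{t=1}^T\Big(1-\frac\nu{t+\tau}\Big)\le\prod_{t=1}^T\Big(1-\frac1{t+\tau}\Big)^\nu=\Big(\frac\tau{T+\tau}\Big)^\nu.\tag{6}$$

∎

#### Proof of Theorem 4.2

Take $\beta_t=1$ and put $c=K\vartheta^2/32$. Then $r_{t-1}\le c/(t+\tau)^2$, so $\sum_tr_t\le c/\tau\le1$. The sequence $w_t=\frac c{(\nu-1)(t+\tau)}$ satisfies

$$w_t-\Big(1-\frac\nu{t+\tau}\Big)w_{t-1}=\frac c{(t+\tau)(t+\tau-1)}\ge r_{t-1}.$$

Subtracting this from (5) gives $u_t-w_t\le(1-\frac\nu{t+\tau})(u_{t-1}-w_{t-1})$. By (6),

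$$u_T\le\frac4\gamma\Big(\frac\tau{T+\tau}\Big)^\nu+w_T,$$

and Lemma 4.8 gives the theorem. ∎

#### Proof of Theorem 4.3

The preceding proof applies unchanged to Solver 3, which gives (ii).

For (i), take $\beta_t=\Psi(X_{sm})$ for $sm\le t<(s+1)m$. Since $\Omega_t\subseteq\Omega_{sm}$ and $K\alpha^2m\le1$, the $r_t$ in this epoch sum to at most $\frac1{32}\min\{1,u_{sm}\}$. Also $(1-\alpha\Delta_k)^m\le e^{-1/(3\gamma)}$. So (5) gives

$$u_{(s+1)m}\le e^{-1/(3\gamma)}u_{sm}+\tfrac1{32}\min\{1,u_{sm}\}.$$

In the first epoch, $e^{-1/(3\gamma)}\le3\gamma/e$ yields $u_m\le\frac{12}e+\frac1{32}<5$. Each later epoch contracts by a factor of at most $e^{-1/3}+\frac1{32}<\frac34$. Thus $u_{sm}\le7(3/4)^s$ for $s\ge1$, and

$$\sum_tr_t\le\frac1{32}\sum_{s\ge0}7(3/4)^s<1.$$

Lemma 4.8 now gives the stated bound, which is trivial for $s=0$. The step count follows from $m\le1/(K\alpha^2)$. ∎

## 5 Discussions

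All three theorems come from the contraction of $\Phi$ in Lemma 4.6. That lemma uses only that the directions are tangent, unbiased and bounded as in Lemma 4.5, so it applies to any other gradient estimator with these properties. It also gives Solver 1 a linear rate when $\Delta_k=0$, where the original theorem gives $O(1/\epsilon)$.

Some limitations of the original results remain. The step counts are quadratic in the inverse gap. For a uniform start, $1-p(\gamma)$ is appreciable only when $\gamma$ is of order $\binom nk^{-1}$ or smaller. The stochastic results need a bound on the sum of squared steps over a run or an epoch, as the original proof does. We have not tried to optimize $K$.

## References

P.-A. Absil, A. Edelman and P. Koev. On the largest principal angle between random subspaces. *Linear Algebra and its Applications*, 414(1):288–294, 2006.

P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

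F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

A. Balsubramani, S. Dasgupta and Y. Freund. The fast convergence of incremental PCA. In *NIPS*, 2013.

C. De Sa, K. Olukotun and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. In *ICML*, 2015.

G. H. Golub and C. F. Van Loan. *Matrix Computations*, 3rd edition. Johns Hopkins University Press, 1996.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

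T. Pham, A. Rinaldo and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

O. Shamir. Fast stochastic algorithms for SVD and PCA: convergence properties and convexity. In *ICML*, 2016.

X. Wang, J. Hu and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

Z. Xu and X. Gao. On truly block eigensolvers via Riemannian optimization. In *AISTATS*, PMLR 84:168–177, 2018.

Z. Xu, Y. Ke and X. Gao. A fast stochastic Riemannian eigensolver. In *UAI*, 2017.

Z. Xu and P. Li. A practical Riemannian algorithm for computing dominant generalized eigenspace. In *UAI*, PMLR 124:819–828, 2020.

D. Zhang and L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. In *AISTATS*, 2016.

## Appendix: Proofs of the Lemmas

#### Proof of Lemma 4.4

From $A=\lambda_nI+\sum_{j=1}^{n-1}\Delta_jV_jV_j^\top$ we get

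$$\operatorname{tr}\Sigma-\operatorname{tr}(X^\top AX)=\sum_{j=1}^{n-1}\Delta_j\,\Theta(X,V_j).$$

All terms are nonnegative. If $\Delta_k>0$, keep the term $j=k$ and use $\Theta\ge\Psi$.

Otherwise put $a=k_{\min}$ and $b=k_{\max}$. Since $\Theta(X,V_0)=\Theta(X,V_n)=0$, it suffices to find $V\in\mathcal V$ with

$$\Theta(X,V)\le\Theta(X,V_a)+\Theta(X,V_b).$$

By counting dimensions, there is $W\in\mathrm{St}(n,k-a)$ whose columns lie in $\operatorname{span}X$ and are orthogonal to $V_a$. The columns of $V_bV_b^\top W$ lie in the eigenspace of $\lambda_k$. Choose $U\in\mathrm{St}(n,k-a)$ in that eigenspace whose span contains them. Then $V=(V_a,U)\in\mathcal V$. Using $WW^\top\preceq XX^\top$ twice,

$$\|U^\top X\|_F^2\ge\|U^\top W\|_F^2=k-a-\|(I-V_bV_b^\top)W\|_F^2\ge k-a-\Theta(X,V_b).$$

Adding $\|V_a^\top X\|_F^2=a-\Theta(X,V_a)$ gives the required inequality. ∎

#### Proof of Lemma 4.5

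For $X,Y\in\mathrm{St}(n,k)$, changing the three occurrences of $X$ in $(I-XX^\top)SX$ one at a time gives

$$\|g_S(X)-g_S(Y)\|_F\le3\|S\|_2\|X-Y\|_F.\tag{7}$$

Let $d(X,Y)=\min_Q\|X-YQ\|_F$, the minimum being over orthogonal $Q$. This satisfies the triangle inequality. Since each $\cos\theta_j$ is at least $\prod_i\cos^2\theta_i$,

$$d(X,Y)^2=2\sum_j(1-\cos\theta_j)\le2k\Psi(X,Y).$$

Let $V\in\mathcal V$ attain $D(X_t)$. As $g_A(VQ)=0$, inequality (7) gives $\|g_A(X_t)\|_F\le3M\,d(X_t,V)$, which settles Solver 1. For Solver 2, $\|G_t\|_F^2\le kM^2$. For Solver 3, (2) and (7) give

$$\begin{aligned}\|G_t\|_F&\le3M\,d(X_t,V)+6M\,d(X_t,\tilde X)\\&\le9M\,d(X_t,V)+6M\,d(\tilde X,V)\\&\le15M\sqrt{2k\max\{\Psi(X_t),\Psi(\tilde X,V)\}}.\end{aligned}$$

We always have $\Psi(\tilde X,V)\le1$. If $\Delta_k>0$, all members of $\mathcal V$ have the same span, so $\Psi(\tilde X,V)=\Psi(\tilde X)$. ∎

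#### Proof of Lemma 4.6

Drop the time indices, write $X^+=X_{t+1}$, and let $D,\Psi,\Phi$ denote the values at $X=X_t$. Choose $V\in\mathcal V$ attaining $D$, and put

$$C=V^\top X,\qquad H=\alpha C^{-1}V^\top G,\qquad h=\alpha\|G\|_F\sqrt{k/D}.$$

The singular values of $C$ are at most $1$ and have product $\sqrt D$, so $\|C^{-1}\|_2\le D^{-1/2}$. Hence $\|H\|_F\le h/\sqrt k$, and $|\operatorname{tr}H^j|\le h^j$ for all $j\ge1$. By Lemma 4.5, the hypothesis $D\ge\gamma/16$, and (4),

$$12h^2\le\frac{K\alpha^2}{32D}\max\{\Psi,\beta\}<1.\tag{8}$$

In particular $h<\frac13$.

The formula for the retraction gives

$$D(X^+)\ge\det(V^\top X^+)^2=D\,\frac{\det(I+H)^2}{\det(I+\alpha^2G^\top G)}.$$

The logarithmic series gives $\log\det(I+H)\ge\operatorname{tr}H-h^2$, while $\log\det(I+\alpha^2G^\top G)\le\alpha^2\|G\|_F^2\le h^2$. So $D/D(X^+)\le e^z$ with $z=-2\operatorname{tr}H+3h^2$. Since $|z|\le3h<1$, we have $e^z\le1+z+z^2$, and therefore

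$$\frac D{D(X^+)}\le1-2\operatorname{tr}H+12h^2.\tag{9}$$

Because $V^\top A=\Sigma V^\top$, we have $V^\top g_A(X)=\Sigma C-CX^\top AX$. The matrix $C$ cancels under the trace, and Lemma 4.4 gives

$$\mathbb E_t\operatorname{tr}H=\alpha\big(\operatorname{tr}\Sigma-\operatorname{tr}(X^\top AX)\big)\ge\alpha\Delta_g\Psi .$$

Divide (9) by $D$, subtract $1$, take expectations and use (8):

$$\mathbb E_t\Phi(X^+)\le(1-2\alpha\Delta_g)\Phi+\frac{K\alpha^2}{32}\cdot\frac{\max\{\Psi,\beta\}}{D^2}.$$

Now $\Psi/D^2=\Phi/D$, and $\beta\le1$ gives $\beta/D^2\le\beta+D^{-2}-1\le\beta+2\Phi/D$. The last fraction above is therefore at most $\beta+32\Phi/\gamma$. The total coefficient of $\Phi$ becomes $1-2\alpha\Delta_g+K\alpha^2/\gamma$, which is at most $1-\mu\alpha$ by (4). ∎

#### Proof of Lemma 4.7

For $j<\frac{n+1}2$, let $Z$ be an $n\times j$ standard Gaussian matrix. Then $Y=Z(Z^\top Z)^{-1/2}$ is uniform on $\mathrm{St}(n,j)$ and independent of $Z^\top Z$. Put $\delta_j=\det(V_j^\top Y)^2$, so that

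$$\det(V_j^\top Z)^2=\delta_j\det(Z^\top Z).$$

By Gram–Schmidt, the left side is distributed as $\prod_{i\le j}\chi_i^2$ and $\det(Z^\top Z)$ as $\prod_{i\le j}\chi^2_{n+1-i}$, each with independent factors. Also, $\chi_i^2$ is distributed as $\zeta_i\chi^2_{n+1-i}$ with an independent $\zeta_i\sim\mathrm{Beta}(\frac i2,\frac{n+1-2i}2)$. Thus $\delta_j$ has the same moments as the independent product $\zeta_1\cdots\zeta_j$. Both variables lie in $[0,1]$, so they have the same law.

This has two consequences. First, $D(X_0)\ge\det(V_k^\top X_0)^2$ is stochastically at least $\delta_l$, because $k\le l$. Second, the distribution function $F$ of $\sqrt{\delta_l}$ is concave on $[0,\infty)$. Indeed, $\sqrt{\zeta_1}$ has density proportional to $(1-x^2)^{(n-3)/2}$ on $[0,1]$, which is nonincreasing, and $F$ is a mixture of dilations of its distribution function.

For $x\ge0$ we have $\min\{1,x\}=\int_0^11_{\{y\le x\}}\,dy$. Jensen's inequality now gives

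$$\mathbb E\min\Big\{1,\frac\gamma{4D(X_0)}\Big\}\le\int_0^1F\Big(\sqrt{\frac\gamma{4y}}\Big)dy\le F\Big(\int_0^1\sqrt{\frac\gamma{4y}}\,dy\Big)=F(\sqrt\gamma).$$

Finally, $\delta_l$ is a product of $l$ squared cosines. So $\delta_l\le\gamma$ forces the largest principal angle to be at least $\arccos\gamma^{1/(2l)}$, and $F(\sqrt\gamma)\le p_l(\gamma)$. ∎

#### Proof of Lemma 4.8

Fix a good $X_0$. On $\Omega_t\setminus\Omega_{t+1}$ we have $\Phi(X_{t+1})>16/\gamma-1\ge15/\gamma$. Multiplying Lemma 4.6 by $1_{\Omega_t}$ and taking expectations gives

$$u_{t+1}+\frac{15}\gamma\,\mathbb P_0(\Omega_t\setminus\Omega_{t+1})\le(1-\mu\alpha_{t+1})u_t+r_t .$$

Dropping the probability gives (5). Bounding the contraction factor by $1$ and summing over $t$ gives

$$\frac{15}\gamma\,\mathbb P_0(\Omega^c)\le u_0+\sum_tr_t\le\Phi(X_0)+1=\frac1{D(X_0)}.$$

Therefore $\mathbb P_0(\Omega^c)\le\min\{1,\frac\gamma{4D(X_0)}\}$. This also holds when $X_0$ is not good, since the minimum is then $1$. Lemma 4.7 yields $\mathbb P(\Omega^c)\le p(\gamma)$.

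For a good $X_0$, the same bound gives $\mathbb P_0(\Omega)\ge\frac{11}{15}>\frac12$. Hence

$$\mathbb E_0[\Psi(X_t)1_\Omega]\le u_t\le2u_t\,\mathbb P_0(\Omega).$$

Averaging over good $X_0$ and dividing by $\mathbb P(\Omega)>0$ proves the last claim. ∎
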